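# A Short Proof of the Regret Bound for an Unknown Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernov and Vovk showed that a single strategy keeps the regret to the top $\epsilon$-quantile of Experts below $2\sqrt{T\ln(1/\epsilon)}+7\sqrt T$ for all $T$ and $\epsilon$, however many Experts there are. We prove their theorem, with the smaller bound $\sqrt{3T(1+\ln(1/\epsilon))}$, by one short induction that uses only convexity and the inequality $\cosh y\le e^{y^2/2}$. The strategy is Luo and Schapire's NormalHedge.DT. Its original analysis lets the potential grow like $\ln T$; we show that the potential never exceeds $e$.

## 1 INTRODUCTION

In prediction with expert advice (PEA), Learner repeatedly makes a decision after seeing the decisions of a pool of Experts, and every decision then incurs a loss. His regret to an Expert is the amount by which his total loss exceeds that Expert's. Decision-theoretic online learning (DTOL; Freund and Schapire, 1997) is the case where the Experts are $N$ fixed actions and Learner chooses a distribution over them.

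Classical regret bounds grow with $N$, even if the pool is enlarged only by copying its members. Chaudhuri et al. (2009) therefore proposed to compare Learner's loss $L_T$ with a level $L_T^\epsilon$ that is attained or beaten by a fraction $\epsilon$ of the pool. The bound for their NormalHedge algorithm still has a term depending on $N$. The main theorem of Chernov and Vovk (2010, Theorem 3) removes it: there is a strategy such that
$$L_T\le L_T^\epsilon+2\sqrt{T\ln\frac1\epsilon}+7\sqrt T \tag{1}$$
for all $T$ and $\epsilon$, both in DTOL and in PEA with a finite or infinite pool of weighted Experts.

We give a short proof of this theorem in its full generality. The proof (Theorem 1) yields
$$L_T\le L_T^\epsilon+\sqrt{3T\left(1+\ln\frac1\epsilon\right)}, \tag{2}$$
which implies (1) with both constants, $2$ and $7$, replaced by $\sqrt3$.

The algorithm and its potential are due to Luo and Schapire (2014). They bound the increase of the potential at step $t$ by $O(1/t)$ and add up the increases. This leaves a term $\sqrt{T\ln\ln T}$ in the regret, so their bound does not imply (1). Our observation is that the new potential is at most a *convex combination of the old potential and the constant $e$*. Thus there are no errors to add up.

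Section 2 fixes the setting. Subsection 3.1 states the algorithm, Subsection 3.2 proves the bound, and Subsection 3.3 compares the argument with earlier ones. Section 4 contains a routine compactness argument, needed only to define Learner's move when the pool is infinite.

## 2 SETTING AND NOTATION

A game consists of an outcome set $\Omega$, a decision set $\Gamma$, and a loss function $\lambda:\Gamma\times\Omega\to[0,1]$. Expert $n$ has a weight $p_n>0$, and $\sum_np_n\le1$; in particular, the pool is finite or countable. Play follows Protocol 1.

---
**Protocol 1** Prediction with Weighted Experts

**for** $t=1,2,\dots$ **do**
&emsp;Each Expert $n$ reveals $\gamma_t^n\in\Gamma$.
&emsp;Learner chooses $\gamma_t\in\Gamma$.
&emsp;Reality chooses $\omega_t\in\Omega$.
**end for**

---

The cumulative losses and the regrets are
$$L_T=\sum_{t=1}^T\lambda(\gamma_t,\omega_t),\qquad L_T^n=\sum_{t=1}^T\lambda(\gamma_t^n,\omega_t),\qquad R_T^n=L_T-L_T^n .$$
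Thus $R_0^n=0$ and $|R_t^n-R_{t-1}^n|\le1$. For $\epsilon\in(0,1]$, let $L_T^\epsilon$ denote any number such that the Experts with $L_T^n\le L_T^\epsilon$ have total weight at least $\epsilon$. We write $[x]_+=\max\{x,0\}$.

As in Chernov and Vovk (2010), the game is *convex* and *compact*. These are conditions on the non-empty set $\Lambda=\{\lambda(\gamma,\cdot)\mid\gamma\in\Gamma\}$. Convexity means that every finite convex combination of elements of $\Lambda$ is bounded below, pointwise, by an element of $\Lambda$. Compactness of $\Lambda$ is needed only in the topology of pointwise convergence. We do not need $\Omega$ to be finite.

DTOL is the game in which $\Omega=[0,1]^N$, $\Gamma$ is the probability simplex in $\mathbb R^N$, and $\lambda$ is the scalar product. Expert $n$ always plays the $n$th vertex of the simplex, and $p_n=1/N$.

## 3 ALGORITHM AND BOUND

We first describe the strategy, then prove (2), and finally relate the proof to earlier work.

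### 3.1 NORMALHEDGE.DT

For $t\ge1$, let
$$\phi_t(x)=\exp\frac{[x]_+^2}{3t}.$$
This function is convex and non-decreasing. Algorithm 1 is the NormalHedge.DT algorithm of Luo and Schapire (2014), written for weighted Experts.

---
**Algorithm 1** NormalHedge.DT

1: **for** $t=1,2,\dots$ **do**
2: &emsp;Set $w_t^n:=\frac12\big(\phi_t(R_{t-1}^n+1)-\phi_t(R_{t-1}^n-1)\big)$ for every $n$.
3: &emsp;Read the decisions $\gamma_t^n$ and play $\gamma_t\in\Gamma$ such that
4: &emsp;&emsp;$\sum_np_nw_t^n\big(\lambda(\gamma_t,\omega)-\lambda(\gamma_t^n,\omega)\big)\le0$ for all $\omega\in\Omega$.
5: &emsp;Read $\omega_t$ and update the regrets.
6: **end for**

---

Since $|R_t^n|\le t$, the sums over $n$ here and in the proof of Theorem 1 converge absolutely.

Lines 3–4 ask only for a weighted average. All $w_t^n$ are non-negative, and if they all vanish, any decision will do. Otherwise let $q_n=p_nw_t^n/\sum_kp_kw_t^k$. Line 4 then reads
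$$\lambda(\gamma_t,\cdot)\le\sum_nq_n\lambda(\gamma_t^n,\cdot).$$
In DTOL, Learner plays $(q_1,\dots,q_N)$. In PEA with a finite pool, $\gamma_t$ exists by the definition of a convex game. For an infinite pool, see Lemma 2.

### 3.2 BOUND ON THE $\epsilon$-QUANTILE REGRET

**Theorem 1.** *In DTOL, and in PEA with finitely or infinitely many weighted Experts, Algorithm 1 guarantees (2), and hence (1), simultaneously for all $T\ge1$ and $\epsilon\in(0,1]$.*

*Proof.* Put $z_t^n=[R_t^n]_+^2/(3t)$ for $t\ge1$, and $z_0^n=0$. We show by induction that
$$\Phi_t:=\sum_np_ne^{z_t^n}\le e. \tag{3}$$
Clearly $\Phi_0\le1$. Let $t\ge1$ and $\theta=1/(3t)$. Fix an Expert $n$ and write
$$R=R_{t-1}^n,\qquad x=[R]_+,\qquad z=z_{t-1}^n,\qquad r^n=R_t^n-R\in[-1,1].$$
Then $x^2=3(t-1)z$, that is, $\theta x^2=(1-3\theta)z$.

On $[R-1,R+1]$ the convex function $\phi_t$ lies below its chord, so
$$e^{z_t^n}=\phi_t(R+r^n)\le\frac{\phi_t(R+1)+\phi_t(R-1)}2+w_t^nr^n. \tag{4}$$
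The first term on the right satisfies
$$
\begin{aligned}
\frac{\phi_t(R+1)+\phi_t(R-1)}2
&\le e^{\theta+\theta x^2}\cosh(2\theta x) &&\text{since } [R\pm1]_+^2\le(x\pm1)^2\\
&\le e^{\theta+(1+2\theta)\theta x^2} &&\text{since } \cosh y\le e^{y^2/2}\\
&\le e^{\theta+(1-\theta)z} &&\text{since } (1+2\theta)(1-3\theta)\le1-\theta\\
&\le \theta e+(1-\theta)e^{z} &&\text{by convexity of } \exp .
\end{aligned} \tag{5}
$$
Substitute (5) into (4), multiply by $p_n$, and sum over $n$. Line 4 of the algorithm gives $\sum_np_nw_t^nr^n\le0$, and therefore
$$\Phi_t\le\theta e+(1-\theta)\Phi_{t-1}\le e .$$
This proves (3).

Experts of total weight at least $\epsilon$ have $R_T^n\ge L_T-L_T^\epsilon$. Hence $\epsilon\,\phi_T(L_T-L_T^\epsilon)\le\Phi_T\le e$, and taking logarithms gives (2). □

**Remark 1.** The relative entropy form of the theorem (Chernov and Vovk, 2010, Remark 2) also follows from (3). Let $(u_n)$ be a probability vector with $D=\sum_nu_n\ln(u_n/p_n)<\infty$. By Jensen's inequality,
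$$\sum_nu_nz_T^n-D=\sum_{n:\,u_n>0}u_n\ln\frac{p_ne^{z_T^n}}{u_n}\le\ln\Phi_T\le1 .$$
Since $R_T^n\le\sqrt{3Tz_T^n}$ and the square root is concave,
$$L_T\le\sum_nu_nL_T^n+\sqrt{3T(1+D)} .$$

**Remark 2.** The number $3$ in the definitions of $\phi_t$, $z_t^n$ and $\theta$ can be replaced by any $c>2$. Put $\alpha=(c-2)\theta\in(0,1)$. Then $(1+2\theta)(1-c\theta)\le1-\alpha$, so the last two lines of (5) become
$$e^{\theta+(1-\alpha)z}\le\alpha e^{1/(c-2)}+(1-\alpha)e^z .$$
The induction gives $\Phi_t\le e^{1/(c-2)}$, and hence
$$L_T\le L_T^\epsilon+\sqrt{cT\left(\frac1{c-2}+\ln\frac1\epsilon\right)} .$$

### 3.3 DISCUSSION OF PROOFS

Chernov and Vovk (2010) prove (1) with an infinite mixture of exponential potentials, whose learning rates are $i/\sqrt t$ for $i=1,2,\dots$. They obtain Learner's move from a fixed-point lemma for multivalued supermartingales. The learning rates are changed at each step using the concavity of a power function, and at the end a term of the mixture is selected to suit $\epsilon$. The last line of (5) is a relative of their concavity step. The fixed point, the mixture, and the selection of a learning rate have no counterpart in our proof.

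The closest work is Luo and Schapire (2014). The potential, the weights, and the chord inequality (4) are theirs; a similar potential appears in McMahan and Orabona (2014) for a different problem. Where we use (5), Luo and Schapire use their Lemma 2, which in our notation says that for $t\ge2$
$$\frac{\phi_t(R+1)+\phi_t(R-1)}2\le\phi_{t-1}(R)+\frac{e^{4/(3t)}-1}2 .$$
Summing over $t$ leads to the regret bound
$$\sqrt{3T\ln\left(\frac{(e^{4/3}-1)(\ln T+1)}{2\epsilon}+1\right)} .$$
Our contribution is inequality (5), whose factor $1-\theta$ absorbs the additive error. It shows that the $\ln\ln T$ term can be removed without changing their algorithm.

Potentials of this type have been kept bounded before by other means. Freund and Hsu (2008) do so for discounted regret. NormalHedge (Chaudhuri et al., 2009) holds the average potential at exactly $e$ by solving for a scale parameter at each step. The work there lies in bounding the scale by roughly $3T$ plus terms depending on $N$. Inequality (3) says that, with the weights of Algorithm 1, the fixed scale $3t$ suffices.

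Several later arguments also avoid the $\ln\ln T$ term. Orabona and Pál (2016) obtain the regret bound $\sqrt{3T(3+D)}$ by a reduction to coin betting and estimates of shifted Krichevsky–Trofimov potentials. Orabona (2026) obtains $\sqrt{8T(D+\ln2)}$ from the same reduction and a truncated Gaussian mixture of betting fractions. Both strategies use the horizon $T$, and removing it by the doubling trick worsens the constants. The bound in Remark 1 is smaller than both and holds for all $T$ at once.

Among bounds uniform in $T$, Negrea et al. (2021) prove $2\sqrt{(T+1)(1+D)}+\sqrt{8T}$. They use a local-norm analysis of follow-the-regularized-leader with a root-logarithmic regularizer, and their weights involve an implicitly defined normalization. Harvey et al. (2024) prove a bound that equals $(3+\sqrt{2\ln(1/\epsilon)})\sqrt T$ in our scaling, and Zhang et al. (2022) independently developed a similar potential. This route uses a confluent hypergeometric solution of the backward heat equation, a discrete counterpart of that equation, and estimates for inverting the potential. It attains the leading constant $\sqrt2$, which Remark 2 only approaches, so we do not claim the best known constant. Theorem 1 shows that (1) requires none of these tools.

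## 4 INFINITE MIXTURES

It remains to check that line 4 of Algorithm 1 can be satisfied when the pool is infinite. Apply the following lemma with $g_n=\lambda(\gamma_t^n,\cdot)$.

**Lemma 2.** *In a convex compact game, let $g_1,g_2,\ldots\in\Lambda$, and let $q_1,q_2,\ldots\ge0$ sum to $1$. Then some $h\in\Lambda$ satisfies $h\le\sum_nq_ng_n$ pointwise.*

*Proof.* Put $g=\sum_nq_ng_n$ and $\tau_K=\sum_{n>K}q_n$. The sets
$$F_K=\{h\in\Lambda\mid h\le g+\tau_K\},\qquad K=1,2,\dots,$$
are closed and decreasing. The finite convex combination $\sum_{n\le K}q_ng_n+\tau_Kg_1$ is at most $g+\tau_K$, so $F_K$ is non-empty by convexity of the game. By compactness, the sets $F_K$ have a common element $h$. Since $\tau_K\to0$, we have $h\le g$. □

## References

K. Chaudhuri, Y. Freund, and D. Hsu (2009). A parameter-free hedging algorithm. *NIPS 22*. arXiv:0903.2851.

A. Chernov and V. Vovk (2010). Prediction with advice of unknown number of experts. *UAI 2010*. arXiv:1408.2040.

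Y. Freund and D. Hsu (2008). A new Hedging algorithm and its application to inferring latent random variables. arXiv:0806.4802.

Y. Freund and R. E. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 119–139.

N. J. A. Harvey, C. Liaw, and V. S. Portella (2024). Continuous prediction with experts' advice. *Journal of Machine Learning Research* 25. arXiv:2206.00236.

H. Luo and R. E. Schapire (2014). A drifting-games analysis for online learning and applications to boosting. *NIPS 27*. arXiv:1406.1856.

H. B. McMahan and F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT 2014*.

J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy (2021). Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS 34*. arXiv:2110.14804.

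F. Orabona (2026). A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926.

F. Orabona and D. Pál (2016). Coin betting and parameter-free online learning. *NIPS 29*. arXiv:1602.04128.
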